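# The Price of Extracting One Community at a Time in Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Community extraction methods score single vertex sets rather than partitions. We determine what this costs in the multilayer stochastic block model with a fixed number of layers, a fixed number $K$ of communities, and degrees of order $\log n$. To each community we attach an exponent $D^{\rm ext}$. When it is below one, no score built from the internal edge counts and degrees of a set can locate the community with fewer than $n^{1-D^{\rm ext}-o(1)}$ errors. A score tuned to the model parameters attains this bound among nearby sets, and among all sets in the planted partition model. In that model the lower bound extends to arbitrary functions of the edges touching a set. With identical layers and weak contrast, exact extraction there takes $2(K-1)/K$ times as many layers as partitioning, and the Multilayer Extraction score of Wilson, Palowitch, Bhamidi and Nobel takes $2K/(K-1)$ times as many. For scores built from edge counts and degrees, the loss is unbounded over assortative, positive definite models with four communities.

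## 1 Introduction

A multilayer network records several kinds of relationship among the same actors. Formally, it is a list of simple graphs $G_1,\dots,G_m$ on the vertex set $[n]$. Its communities can be sought in two ways. *Partitioning* assigns all vertices to groups at once. *Extraction* gives a score to each vertex set and reports a set with high score. Extraction is attractive because it needs neither the number of communities nor a model for the rest of the network.

Wilson et al. (2017) introduced the Multilayer Extraction score. For two communities with fixed connection matrices of positive determinant, they proved that its maximizer misclassifies fewer than $n^\varepsilon\log n$ vertices with high probability, for every $\varepsilon>0$. They expected similar theory for more communities, and they considered rescaling the score.

We ask how far such a guarantee can be pushed, by this score or by any replacement. We keep $m$ and $K$ fixed and take degrees of order $\log n$, the scale at which exact recovery becomes possible. Errors then have the form $n^{1-D+o(1)}$, so the guarantee survives only if $D\ge1$. We make three contributions.

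1. We bound the exponent $D$ for all scores built from internal edge counts and degrees. The bound is attained locally, and globally under a density condition. It equals the partitioning exponent when $K=2$. In contrast, for every $\varepsilon>0$ there is a positive definite four-block model in which partitioning is exact and all such scores misclassify more than $n^{1-\varepsilon}$ vertices.

2. In the planted partition model, we extend the bound to scores that use the edges touching a set in any way. The bound is strictly below the partitioning exponent for identical layers and every $K\ge3$.

3. We find the exact exponent of the Multilayer Extraction score at its local maxima near a community of positive modularity. In the assortative two-block and planted partition models, this also gives the exponent of the global maximizer.

### 1.1 Related Work

Consistency of an extraction criterion in one layer is due to Zhao et al. (2011). Their result and that of Wilson et al. (2017) give sufficient conditions for particular scores. We know of no earlier lower bound for extraction scores as a class.

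For unrestricted estimators, exact recovery thresholds were found by Abbe et al. (2016) for two symmetric blocks, Abbe and Sandon (2015) for general block models, and Yun and Proutiere (2016) for labelled edges. Paul and Chen (2016) give multilayer minimax rates, and Hajek et al. (2017) treat one community in a homogeneous background. Our lower bounds apply even where unrestricted recovery is possible. They also allow unlimited computation, unlike the obstruction to local modularity search of Bhamidi et al. (2026).

We borrow two ideas. Exchanging a pair of atypical vertices is the converse argument of Abbe et al. (2016) and Abbe and Sandon (2015). Separating sublevel sets of a Poisson rate function by hyperplanes is how Dhara et al. (2022) show that certain spectral algorithms are suboptimal. Our scores need not be linear or continuous. We therefore use exchanges among several communities that preserve the score exactly, together with a list-decoding argument.

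### 1.2 Overview of the Paper

Section 2 defines the scores. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope. Appendix A proves the supporting lemmas.

## 2 Scoring a Vertex Set

In layer $\ell$, let $e_\ell(B)$ count the edges inside $B$, and let $e_\ell(u,B)$ count the neighbours of $u$ in $B$. Omitting the subscript on $e$ means summing over layers. The degree vector of $u$ is $\mathbf d(u)=(d_\ell(u))_{\ell\le m}$, and $\mathrm{vol}_\ell(B)=\sum_{u\in B}d_\ell(u)$. Adjacency and graph distance refer to the union of the layers.

### 2.1 The Multilayer Extraction Score

For $|B|\ge2$, a nonempty layer set $L$, and a positive function $\gamma$, define

$$N_\ell(B)=e_\ell(B)-\sum_{u<v\in B}\frac{d_\ell(u)d_\ell(v)}{\mathrm{vol}_\ell([n])},\qquad Q_\ell(B)=\frac{N_\ell(B)}{n\binom{|B|}{2}^{1/2}},$$

$$H_\gamma(B,L)=\frac1{\gamma(|L|)}\Big(\sum_{\ell\in L}Q_\ell(B)_+\Big)^2 .$$

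Wilson et al. recommend $\gamma(|L|)=|L|$. Call $B$ a *local maximizer* of $H_\gamma(\cdot,L)$ if adding or removing one vertex never increases the score. Their algorithm stops at such a set.

### 2.2 Two Classes of Scores

A score is a function $F:2^{[n]}\to[-\infty,\infty)$. A score of vertex-layer sets is identified with its maximum over layer sets.

Two sets are *twins* if they have the same number of internal edges in every layer and the same multiset of degree vectors. A score is **degree-based** if it takes equal values on twins. Subject to this, it may depend on the whole network, the parameters, and even the true communities. Examples are $H_\gamma$ under any rescaling by $|B|$ and $|L|$, the criterion of Zhao et al. (2011), conductance, and configuration-model $p$-values of internal edge counts.

A score is **incident** if $F(B)=f(B,G_B,\xi)$ for a nonrandom function $f$. Here $G_B$ lists the edges with at least one end in $B$, with their layers, and $\xi$ is the multiset of all $n$ degree vectors. The function $f$ may depend on $n$ and the parameters. This class contains the examples above, as well as scores that use triangles or eigenvalues of the induced subgraph.

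## 3 Consistency Analysis

### 3.1 The Multilayer Stochastic Block Model

Fix $m\ge1$, $K\ge2$, a positive probability vector $\pi$, and symmetric $K\times K$ matrices $A_1,\dots,A_m$ with positive entries. The network is generated in two steps.

1. Draw labels $c_u$ independently from $\pi$, and put $C_j=\{u:c_u=j\}$.
2. Join $u$ and $v$ in layer $\ell$ with probability $P_\ell(c_u,c_v)=A_\ell(c_u,c_v)\log n/n$, independently over pairs and layers.

In the *planted partition model*, $\pi$ is uniform, $A_\ell$ has diagonal entries $a_\ell$ and off-diagonal entries $b_\ell\le a_\ell$, and $a_\ell>b_\ell$ for some $\ell$.

Write $d_h(B,C)=|B\triangle C|$ and $\mathtt{Error}(B)=\min_k d_h(B,C_k)$. The abbreviation w.h.p. means with probability tending to one.

Our benchmark uses the Chernoff–Hellinger divergence

$$\mathrm{CH}(\mu,\mu')=\max_{0\le s\le1}\sum_i\big(s\mu_i+(1-s)\mu_i'-\mu_i^s(\mu_i')^{1-s}\big).$$

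Put $\rho_j=(\pi_iA_\ell(j,i))_{i,\ell}$ and $D^{\rm part}=\min_{j\ne k}\mathrm{CH}(\rho_j,\rho_k)$. If $D^{\rm part}>1$, a polynomial-time algorithm recovers the whole partition w.h.p. (Yun and Proutiere, 2016, Theorem 3 and Claim 4). Their theorem concerns labelled graphs and is sharp for them. To apply it, label each edge by the first layer that contains it. Their hypotheses hold because the entries are positive and the $\rho_j$ are distinct.

### 3.2 Limits for All Scores

Fix a target community $C_k$. The *profile* of a vertex $u$ is $z(u)=(x,y)\in\mathbb R_+^m\times\mathbb R_+^m$, where

$$x_\ell=e_\ell(u,C_k)/\log n,\qquad y_\ell=e_\ell(u,[n]\setminus C_k)/\log n .$$

For $u\in C_j$, its limiting mean and rate function are

$$\mu_j=\Big(\pi_kA_\ell(j,k),\ \sum_{i\ne k}\pi_iA_\ell(j,i)\Big)_{\ell\le m},\qquad I_j(z)=\sum_{i=1}^{2m}\Big(z_i\log\frac{z_i}{\mu_{j,i}}-z_i+\mu_{j,i}\Big).$$

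Each $I_j$ is continuous and convex, with compact sublevel sets. We use the standard identity

$$\min_z\max\{I_k(z),I_j(z)\}=\mathrm{CH}(\mu_k,\mu_j).\tag{1}$$

Indeed, $sI_k+(1-s)I_j$ is minimized at the coordinatewise product $\mu_k^s\mu_j^{1-s}$, and $I_k=I_j$ at this point for the optimal $s$.

Let $R_{\rm in}(t)=\{I_k\le t\}$ and $R_{\rm out}(t)=\bigcup_{j\ne k}\{I_j\le t\}$. We compare members and nonmembers of equal degree through

$$Z(t)=\{x-x':\ (x,y)\in R_{\rm in}(t),\ (x',y')\in R_{\rm out}(t),\ x+y=x'+y'\}.$$

Define

$$D_k^{\rm ext}=\inf\{t\ge0:\ 0\in\operatorname{conv}Z(t)\},\qquad \bar D_k=\min_{j\ne k}\mathrm{CH}(\mu_k,\mu_j).$$

By (1), $0\in Z(t)$ exactly when $t\ge\bar D_k$, so $D_k^{\rm ext}\le\bar D_k$. Equality holds if the means $\mu_j$, $j\ne k$, coincide, since $Z(t)$ is then convex. This covers the planted partition model. It also gives $D_k^{\rm ext}=D^{\rm part}$ when $K=2$.

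**Theorem 1.** *Let $0<\alpha<\alpha'<1-D_k^{\rm ext}$. W.h.p. every set $B$ with $d_h(B,C_k)\le n^\alpha$ has at least $2^{n^{\alpha'}}$ twins within distance $O(n^{\alpha'})$ of $C_k$.*

*Consequently, if $0<\alpha<1-\max_kD_k^{\rm ext}$, then w.h.p., simultaneously for all degree-based scores, all but a vanishing fraction of the maximizers have $\mathtt{Error}>n^\alpha$.*

The next theorem shows that the exponent is sharp. A negative $\alpha$ is allowed and gives exact recovery.

**Theorem 2.** *Let $\alpha>1-D_k^{\rm ext}$. There are $\eta>0$ and a score $F$, both degree-based and incident, such that w.h.p.*

$$F(B)<F(C_k)\quad\text{whenever}\quad n^\alpha<d_h(B,C_k)\le\eta n .$$

*If $A_\ell(k,k)$ is the strictly largest entry of $A_\ell$ for some $\ell$, then $F$ can be chosen so that w.h.p. every global maximizer is within $n^\alpha$ of $C_k$. In the planted partition model, it can be chosen so that w.h.p. every global maximizer has $\mathtt{Error}\le n^\alpha$.*

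One might try to escape Theorem 1 by looking more closely at the set. In the planted partition model this gains nothing.

**Theorem 3.** *Suppose that, in each layer, $A_\ell(k,j)$ is the same for all $j\ne k$. Let $\widehat B$ maximize an incident score, with ties broken by a fixed ordering of sets. If $0<\alpha<1-\bar D_k$, then $d_h(\widehat B,C_k)>n^\alpha$ w.h.p.*

### 3.3 The Exponent of the Multilayer Extraction Score

Fix $k$ and a nonempty layer set $L$. Put

$$\beta_\ell=\frac{\pi_k(A_\ell\pi)_k}{\pi^{\mathsf T}A_\ell\pi}\in(0,1),\qquad \psi_\ell(z)=(1-\beta_\ell)x_\ell-\beta_\ell y_\ell .$$

With $\psi=\sum_{\ell\in L}\psi_\ell$ and $\tau=\psi(\mu_k)/2$, define

$$D^{\rm ME}_{k,L}=\min\Big\{\min_{\psi(z)\le\tau}I_k(z),\ \min_{j\ne k}\ \min_{\psi(z)\ge\tau}I_j(z)\Big\}.$$

The cutoff $\tau$ comes from the size normalization in $Q_\ell$. The score keeps a vertex only if it contributes at least half as much as a typical member.

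**Theorem 4.** *Suppose $\psi_\ell(\mu_k)>0$ for all $\ell\in L$, and write $D=D^{\rm ME}_{k,L}$. For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p. every local maximizer $B$ of $H_\gamma(\cdot,L)$ with $d_h(B,C_k)\le\eta n$ satisfies*

$$d_h(B,C_k)\le n^{1-D+\varepsilon},\qquad\text{and, if }D<1,\qquad d_h(B,C_k)\ge n^{1-D-\varepsilon}.\tag{2}$$

**Corollary 5.** *Let $\gamma$ be strictly increasing. Consider either*

*(i) the planted partition model, with $\lambda_\ell=a_\ell-b_\ell$; or*

*(ii) a two-block model in which the numbers $\lambda_\ell=\det A_\ell/\pi^{\mathsf T}A_\ell\pi$ are nonnegative and not all zero.*

*For every $\varepsilon>0$, w.h.p. every global maximizer $(B,L)$ of $H_\gamma$ has two properties. The set $L$ maximizes $(\sum_{\ell\in L}\lambda_\ell)^2/\gamma(|L|)$, and (2) holds for some $k$ that minimizes $\pi_k$.*

### 3.4 Discussion of Theoretical Results

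Consider the planted partition model with identical layers, $a_\ell=a>b=b_\ell$, and take $\gamma(|L|)=|L|$. Corollary 5 gives $L=[m]$, and by symmetry we may drop the subscripts.

**Corollary 6.** *In this model $D^{\rm part}=m(\sqrt a-\sqrt b)^2/K$ and*

$$D^{\rm ext}=\frac mK\max_{0\le s\le1}\Big\{a+(K-1)b-a^sb^{1-s}-\big((K-1)b\big)^s\big(a+(K-2)b\big)^{1-s}\Big\}.$$

*We have $D^{\rm ME}<D^{\rm ext}\le D^{\rm part}<2D^{\rm ext}$, and $D^{\rm ext}=D^{\rm part}$ if and only if $K=2$. As $a/b\to1$,*

$$\frac{D^{\rm part}}{D^{\rm ext}}\to\frac{2(K-1)}K,\qquad\frac{D^{\rm part}}{D^{\rm ME}}\to\frac{2K}{K-1}.$$

All three exponents are proportional to $m$, so these ratios compare the numbers of layers at which exact recovery begins. With two communities, Multilayer Extraction loses a factor of four in this limit, and a better score loses nothing. With many communities it loses a factor close to two, and so does every score in either class.

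Without symmetry the losses have no bound.

**Corollary 7.** *Fix $\varepsilon\in(0,1)$ and let $\pi$ be uniform.*

*(a) Let $K=4$, let $m$ be arbitrary, and take in every layer*

$$A_\ell=\frac1m\begin{pmatrix}M+9&M&9&1\\M&M+9&1&9\\9&1&M+9&M\\1&9&M&M+9\end{pmatrix}.$$

*For large $M$ this matrix is positive definite and $D^{\rm part}>1$. Yet w.h.p., for every degree-based score, all but a vanishing fraction of the maximizers have $\mathtt{Error}>n^{1-\varepsilon}$.*

*(b) There is a planted partition model with $K=m=2$ in which, for every strictly increasing $\gamma$, the maximizer of $H_\gamma$ has $\mathtt{Error}>n^{1-\varepsilon}$ w.h.p. Deleting the first layer makes its error zero w.h.p.*

The convex hull in the definition of $D_k^{\rm ext}$ is needed. Take one layer, three equal communities, and any positive multiple of the positive definite matrix

$$\begin{pmatrix}30&32&13\\32&42&1\\13&1&61\end{pmatrix}.$$

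The row sums agree and $13<30<32$. For $k=1$, the set $Z(0)$ therefore contains numbers of both signs. Thus $D_1^{\rm ext}=0$ at every multiple, while $\bar D_1$ grows in proportion to the multiple.

## 4 Proofs

### 4.1 Sketch of the Proofs

About $n^{1-I_j(z)}$ vertices of $C_j$ have profile $z$. When $0\in\operatorname{conv}Z(t)$, we assemble about $n^{1-t}$ small groups whose exchange changes no edge count and no degree. This gives Theorem 1. Otherwise a separating hyperplane supplies the score in Theorem 2. For Theorem 3, we show that an accurate maximizer would place $C_k$ on a list that is too short. For Theorem 4, we linearize the effect of moving one vertex.

### 4.2 Supporting Lemmas

Let $p(B)=(|B\cap C_j|/n)_{j\le K}$ and $|p|=\sum_jp_j$. A *lattice sequence* is a convergent nonrandom sequence $z_n$ with $z_n\log n\in\mathbb Z_+^{2m}$. The three lemmas below are proved in Appendix A.

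**Lemma 8.** *There is a constant $\Lambda$, and for each $\theta>0$ there is $\eta>0$, such that the following hold w.h.p.*

*(a) Every vertex has total degree at most $\Lambda\log n$. At most $\log^3n$ pairs are joined in more than one layer.*

*(b) For all $B$ and $\ell$, with $p=p(B)$,*

$$\Big|\frac{2e_\ell(B)}{n\log n}-p^{\mathsf T}A_\ell p\Big|\le\theta,\qquad\Big|\frac{\mathrm{vol}_\ell(B)}{n\log n}-p^{\mathsf T}A_\ell\pi\Big|\le\theta .$$

*(c) Every set $S$ with $|S|\le\eta n$ has $e(S)\le\theta|S|\log n$.*

The next lemma is a multilayer form of Lemma 2.4 of Dhara et al. (2022), with explicit exponents.

**Lemma 9.** *(a) If $z_n\to z$ is a lattice sequence and $0<\alpha<1-I_j(z)$, then w.h.p. at least $n^\alpha$ vertices of $C_j$ have profile exactly $z_n$.*

*(b) If $\alpha>1-t$, then w.h.p. at most $n^\alpha$ vertices have $I_{c_u}(z(u))>t$.*

**Lemma 10.** *Let $t>D_k^{\rm ext}$. There are positive integers $r_1,\dots,r_\nu$, labels $j_1,\dots,j_\nu\ne k$, and lattice sequences $(x_{i,n},y_{i,n})\to z_i$ and $(x'_{i,n},y'_{i,n})\to z_i'$ such that $I_k(z_i)<t$, $I_{j_i}(z_i')<t$, and for large $n$,*

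$$x_{i,n}+y_{i,n}=x'_{i,n}+y'_{i,n}\ \text{ for all }i,\qquad\sum_ir_i(x_{i,n}-x'_{i,n})=0.\tag{3}$$

### 4.3 Proof of Theorem 1

Apply Lemma 10 with $D_k^{\rm ext}<t<1-\alpha'$. An *exchange* is a collection of distinct vertices consisting, for each $i$, of $r_i$ vertices of $C_k$ with profile $(x_{i,n},y_{i,n})$ and $r_i$ vertices of $C_{j_i}$ with profile $(x'_{i,n},y'_{i,n})$.

By Lemma 9(a), w.h.p. there are at least $n^{1-t}$ vertices of each required kind. Choose $T=\lceil2n^{\alpha'}\rceil$ disjoint exchanges greedily, so that no two chosen vertices are adjacent. This is possible by Lemma 8(a), since the choices rule out only $O(T\log n)=o(n^{1-t})$ vertices.

Now let $\Delta=B\triangle C_k$ have size at most $n^\alpha$. Only $O(n^\alpha\log n)$ exchanges meet $\Delta$ or its neighbourhood. Discard them, leaving at least $n^{\alpha'}$. A vertex $u$ of a remaining exchange lies in $B$ exactly when it lies in $C_k$, and $e_\ell(u,B)=e_\ell(u,C_k)$.

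Form $B'$ by reversing the membership of all vertices in any collection of the remaining exchanges. The first identity in (3) shows that the multiset of degree vectors is unchanged. The moved vertices are pairwise nonadjacent, so the second identity gives

$$e_\ell(B')-e_\ell(B)=\sum_{v\in B'\setminus B}e_\ell(v,C_k)-\sum_{u\in B\setminus B'}e_\ell(u,C_k)=0 .$$

This produces at least $2^{n^{\alpha'}}$ twins, all within $O(n^{\alpha'})$ of $C_k$.

For the consequence, choose one $\alpha'$ that works for every $k$. If some maximizer has $\mathtt{Error}\le n^\alpha$, then all its twins are maximizers. But only $K(n+1)^{n^\alpha}=o(2^{n^{\alpha'}})$ sets can have $\mathtt{Error}\le n^\alpha$. ∎

### 4.4 Proof of Theorem 2

The case $\alpha\ge1$ is trivial. Otherwise choose $t$ and $\alpha'$ with $0<t<D_k^{\rm ext}$ and $1-t<\alpha'<\alpha$.

*Step 1: the score.* The set $\operatorname{conv}Z(t)$ is compact, possibly empty, and omits $0$. Hence some $w\in\mathbb R^m$ has inner product at least $3$ with every point of $Z(t)$.

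Consider the compact set of pairs in $R_{\rm in}(t)\times R_{\rm out}(t)$ with $w\cdot(x-x')\le2$. On this set $\|x+y-x'-y'\|_1$ never vanishes. So, for a large constant $M$,

$$w\cdot(x-x')+M\|x+y-x'-y'\|_1\ge2\quad\text{on }R_{\rm in}(t)\times R_{\rm out}(t).$$

Define

$$g(d)=1+\max_{(x',y')\in R_{\rm out}(t)}\big\{w\cdot x'-M\|d-x'-y'\|_1\big\},\qquad\sigma(x,y)=w\cdot x-g(x+y).$$

Then $\sigma$ is continuous, $\sigma\ge1$ on $R_{\rm in}(t)$, and $\sigma\le-1$ on $R_{\rm out}(t)$. The score

$$F(B)=\frac1{\log n}\sum_\ell w_\ell e_\ell(B)-\sum_{u\in B}g\Big(\frac{\mathbf d(u)}{\log n}\Big)$$

is degree-based and incident.

*Step 2: nearby sets.* Put $U=C_k\setminus B$, $V=B\setminus C_k$ and $\Delta=U\cup V$. The difference $e_\ell(B)-e_\ell(C_k)$ equals $\sum_{v\in V}e_\ell(v,C_k)-\sum_{u\in U}e_\ell(u,C_k)$, up to an error of at most $e_\ell(\Delta)$. Therefore

$$F(B)-F(C_k)\le\sum_{v\in V}\sigma(z(v))-\sum_{u\in U}\sigma(z(u))+\|w\|_\infty\frac{e(\Delta)}{\log n}.$$

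By Lemma 9(b), all but $n^{\alpha'}$ vertices of $\Delta$ contribute at most $-1$. By Lemma 8(a), the others contribute $O(1)$ each. By Lemma 8(c), the last term is at most $|\Delta|/2$ when $|\Delta|\le\eta n$ and $\eta$ is small. The total is at most $-|\Delta|/2+O(n^{\alpha'})$, which is negative for $|\Delta|>n^\alpha$.

*Step 3: distant sets.* Suppose $A_\ell(k,k)$ is the strictly largest entry of $A_\ell$. Among nonnegative vectors, the equations

$$|p|=\pi_k,\qquad p^{\mathsf T}A_\ell p=\pi_k^2A_\ell(k,k)$$

force $p$ to be supported on coordinate $k$. Reset $F(B)$ to $-\infty$ unless $|B|/n$ and $2e_\ell(B)/(n\log n)$ are within $\zeta$ of the two right-hand sides. For small $\zeta$, compactness and Lemma 8(b) show that w.h.p. $C_k$ keeps its score and every set with finite score is within $\eta n$ of $C_k$. Step 2 now applies to all maximizers.

In the planted partition model, use a layer with $a_\ell>b_\ell$. The same equations force $p$ to be supported on a single coordinate. By symmetry, Step 2 holds at every community with the same $F$. ∎

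### 4.5 Proof of Theorem 3

Choose $\alpha<\alpha_1<\alpha_2<\alpha_3<1-\bar D_k$, and put $\omega=n^{\alpha_1-\alpha_2}$ and $T=\lceil n^{\alpha_1}/4\rceil$. Form an auxiliary set $V$ by including each vertex outside $C_k$ independently with probability $\omega$. Let $S=C_k\cup V$ and $\mathcal D=(S,G_S)$.

For $C\subseteq S$, call $(C,\mathcal D)$ *ambiguous* if there are distinct $u_1,\dots,u_T\in C$ and $v_1,\dots,v_T\in S\setminus C$ with the following properties, where $W=(S\setminus C)\cup\{u_1,\dots,u_T\}$.

1. In each layer, $u_i$ and $v_i$ have equally many neighbours in $C$ and equally many outside $S$.
2. No $u_i$ or $v_i$ has a neighbour in $W$.
3. Each vertex outside $S$ that is adjacent to some $u_i$ or $v_i$ has exactly one edge to $W$, counting all layers.

These conditions depend only on $C$ and $\mathcal D$.

*Step 1: $(C_k,\mathcal D)$ is ambiguous w.h.p.* By (1) and Lemma 9(a), there are a label $j\ne k$ and a single profile that is held by at least $n^{\alpha_3}$ vertices in each of $C_k$ and $C_j$. Discard vertices that are joined to some neighbour in several layers.

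By Lemma 8(a), at most $2\log^3n$ vertices are discarded, and balls of radius four have $O(\log^4n)$ vertices. We can therefore choose $\lceil n^{\alpha_2}\rceil$ pairs $(u,v)\in C_k\times C_j$ with this profile, with all chosen vertices at distance at least five from each other. This choice does not involve $V$.

Keep a pair if $v$ is the only vertex of $V$ within distance two of $\{u,v\}$, which in particular requires $v\in V$. Given the network and labels, pairs are kept independently, each with probability at least $\omega(1-\omega)^{O(\log^2n)}\ge\omega/2$. So w.h.p. at least $T$ pairs are kept. Any $T$ kept pairs satisfy conditions 1–3.

*Step 2: an ambiguous set has posterior probability at most $2^{-T}$.* Fix an ambiguous $(C,\mathcal D)$ and a subset $J\subseteq[T]$. Define a permutation $\varphi_J$ of the vertices as follows. For each $i\in J$, swap $u_i$ with $v_i$, and for each layer swap their neighbours outside $S$ along a fixed bijection. Conditions 1 and 3 ensure that these swaps exist and are disjoint. Note that $\varphi_J$ preserves $S$.

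A labelling $c$ whose $k$th community is $C$ has joint probability with $\mathcal D$ equal to

$$\Big[\omega^{|S|-|C|}(1-\omega)^{n-|S|}\prod_u\pi_{c_u}\prod_\ell\prod_{\{u,v\}\cap S\ne\emptyset}\big(1-P_\ell(c_u,c_v)\big)\Big]\prod_{(\ell,uv)\in G_S}\frac{P_\ell(c_u,c_v)}{1-P_\ell(c_u,c_v)} .$$

Replace $c$ by $c\circ\varphi_J$. The bracket is unchanged, because $\varphi_J$ preserves $S$.

In the last product, conditions 1 and 2 show that the factors at $u_i$ and the factors at $v_i$ trade places for $i\in J$. By condition 3, any other edge of $G_S$ with a moved end joins a vertex outside $S$ to an unmoved vertex of $C$. The moved end has a label other than $k$ both before and after. Its factor is unchanged, by the hypothesis on $A_\ell(k,j)$.

Thus $c\mapsto c\circ\varphi_J$ is a probability-preserving bijection onto the labellings whose $k$th community is $C\triangle\{u_i,v_i:i\in J\}$. These $2^T$ sets are distinct, so

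$$\mathbb P(C_k=C\mid\mathcal D)\le2^{-T}.\tag{4}$$

*Step 3: an accurate maximizer gives a short list.* Suppose that $d_h(\widehat B,C_k)\le n^\alpha$ and that the degree bound in Lemma 8(a) holds. Then $R=\widehat B\setminus S$ has at most $n^\alpha$ vertices.

The set $\widehat B$ is the first maximizer among the subsets of $S\cup R$. The scores of these subsets are determined by $\mathcal D$, $R$, $G_R$ and $\xi$. Hence $C_k$ is determined by $\mathcal D$ and the tuple $(R,G_R,\xi,\widehat B\triangle C_k)$. The number of possible tuples is at most

$$(n+1)^{2n^\alpha}(mn+1)^{\Lambda n^\alpha\log n}(n+1)^{(1+\Lambda\log n)^m}=\exp\big(O(n^\alpha\log^2n)\big).$$

So $C_k$ lies on a list of this length that depends only on $\mathcal D$. Summing (4) over the ambiguous members of the list and using Step 1 gives

$$\mathbb P\big(d_h(\widehat B,C_k)\le n^\alpha\big)\le o(1)+2^{-T}\exp\big(O(n^\alpha\log^2n)\big)=o(1).\qquad∎$$

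### 4.6 Proof of Theorem 4

If $D<1$, we may assume $\varepsilon<1-D$. The *margin* of $u$ is $\psi(z(u))-\tau$ if $u\in C_k$, and $\tau-\psi(z(u))$ otherwise. Let $Y(s)$ be the set of vertices with margin at most $s$.

*Step 1: counting margins.* For sufficiently small $\delta>0$, w.h.p.

$$|Y(2\delta)|\le n^{1-D+\varepsilon/2},\qquad\text{and, if }D<1,\qquad|Y(-2\delta)|\ge n^{1-D-\varepsilon/2}.\tag{5}$$

For the first bound, each compact set $\{I_j\le D-\varepsilon/4\}$, $j\in[K]$, lies strictly on its correct side of the plane $\psi=\tau$. Apply Lemma 9(b).

For the second, take a point attaining the minimum that defines $D$. Increasing one coordinate slightly puts it strictly on the wrong side, with rate below $D+\varepsilon/4$. Apply Lemma 9(a).

*Step 2: moving one vertex.* Let $\Delta=B\triangle C_k$ have size at most $\eta n$. For any vertex $u$, put $B'=B\setminus\{u\}$ and $b=|B'|$. Lemma 8(a,b) gives, uniformly,

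$$\frac{\mathrm{vol}_\ell(B')}{\mathrm{vol}_\ell([n])}=\beta_\ell+O(\eta)+o(1),\qquad\frac{N_\ell(B')}{b\log n}=\tfrac12\psi_\ell(\mu_k)+O(\eta)+o(1).$$

Here we used $\sum_vd_\ell(v)^2/\mathrm{vol}_\ell([n])=O(\log n)$. The same estimates hold for $B'\cup\{u\}$, so the positive parts in $H_\gamma$ are inactive when $\eta$ is small. It follows that $H_\gamma(B'\cup\{u\},L)-H_\gamma(B',L)$ has the sign of

$$\Gamma(u)=\sum_{\ell\in L}\Big[e_\ell(u,B')-d_\ell(u)\frac{\mathrm{vol}_\ell(B')}{\mathrm{vol}_\ell([n])}\Big]-\Big(\sqrt{\tfrac{b+1}{b-1}}-1\Big)\sum_{\ell\in L}N_\ell(B').$$

The factor in parentheses is $(1+o(1))/b$. For small $\eta$, we obtain

$$\big|\Gamma(u)-(\psi(z(u))-\tau)\log n\big|\le e(u,\Delta)+\tfrac\delta2\log n .$$

A local maximizer has $\Gamma\ge0$ on $B$ and $\Gamma\le0$ off $B$. With $W=\{u:e(u,\Delta)>\delta\log n\}$, this yields

$$\Delta\subseteq Y(2\delta)\cup W,\qquad Y(-2\delta)\subseteq\Delta\cup W.\tag{6}$$

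*Step 3: $|W|\le|\Delta|/2$.* This is clear if $\Delta$ is empty. Otherwise, if it fails, choose $W'\subseteq W$ of size $\lceil|\Delta|/2\rceil$. Then

$$e(\Delta\cup W')\ge\tfrac12\sum_{u\in W'}e(u,\Delta)>\tfrac\delta8|\Delta\cup W'|\log n .$$

Since $|\Delta\cup W'|\le2\eta n$, this contradicts Lemma 8(c) for small $\eta$.

Now (6) gives $\frac23|Y(-2\delta)|\le|\Delta|\le2|Y(2\delta)|$, and (5) completes the proof. ∎

### 4.7 Proofs of the Corollaries

**Proof of Corollary 5.** Put $q_\ell(0)=0$ and

$$q_\ell(p)=\frac1{|p|}\Big(p^{\mathsf T}A_\ell p-\frac{(p^{\mathsf T}A_\ell\pi)^2}{\pi^{\mathsf T}A_\ell\pi}\Big).$$

Expansion gives $q_\ell=\lambda_\ell\phi$, where

$$\phi(p)=\frac{\|p\|_2^2}{|p|}-\frac{|p|}K\ \text{ in case (i)},\qquad\phi(p)=\frac{(\pi_2p_1-\pi_1p_2)^2}{|p|}\ \text{ in case (ii)}.$$

The second expansion is that of Wilson et al. (2017). In both cases $0\le\phi(p)\le|p|$.

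We claim that $\sqrt2\,nQ_\ell(B)_+/\log n-q_\ell(p(B))\to0$ in probability, uniformly in $B$. For $|B|\ge\eta n$ this follows from Lemma 8(a,b). For smaller sets, Lemma 8(c) gives $nQ_\ell(B)_+\le2e(B)/|B|\le2\theta\log n$, while $q_\ell=O(\eta)$. Both $\theta$ and $\eta$ can be taken arbitrarily small, which proves the claim.

Next we maximize $\phi$ over $\prod_j[0,\pi_j]$. In case (i), $\phi(p)\le\min(|p|,1/K)-|p|/K$, and the maximum is attained exactly at the single communities.

In case (ii), if $\pi_2p_1\ge\pi_1p_2$, then $\phi(p)\le\pi_2^2p_1\le\pi_2^2\pi_1$, with equality throughout only at $(\pi_1,0)$. The other case is symmetric. So the maximum is attained exactly at the smallest communities.

Hence, w.h.p., every global maximizer has $B$ within $o(n)$ of such a community $C_k$, and its layer set maximizes $(\sum_L\lambda_\ell)^2/\gamma(|L|)$. Since $\gamma$ is strictly increasing, each $\ell\in L$ has $\lambda_\ell>0$. Thus $\psi_\ell(\mu_k)=\lambda_\ell\max\phi>0$. Apply Theorem 4 to the finitely many pairs $(k,L)$. ∎

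**Proof of Corollary 6.** By convexity and symmetry, each exponent is $m$ times its one-layer value, so take $m=1$. For $j\ne k$,

$$\mu_k=\tfrac1K\big(a,(K-1)b\big),\qquad\mu_j=\tfrac1K\big(b,a+(K-2)b\big).$$

This gives the formula for $D^{\rm ext}$. The formula for $D^{\rm part}$ follows from $a^sb^{1-s}+b^sa^{1-s}\ge2\sqrt{ab}$. Hölder's inequality gives

$$\big((K-1)b\big)^s\big(a+(K-2)b\big)^{1-s}\ge b^sa^{1-s}+(K-2)b,$$

strictly when $K\ge3$ and $0<s<1$. So $D^{\rm ext}\le D^{\rm part}$, with equality only for $K=2$. Taking $s=1/2$ gives $2D^{\rm ext}>D^{\rm part}$.

Let $z^*=\mu_k^s\mu_j^{1-s}$ attain (1), and suppose $D^{\rm ME}\ge D^{\rm ext}$. Then $\psi(z^*)=\tau$, since otherwise a small move towards $\mu_k$ or $\mu_j$ would give a feasible point of lower rate. So $z^*$ minimizes $I_k$ on $\{\psi\le\tau\}$. Hence $\nabla I_k(z^*)=(1-s)\log(\mu_j/\mu_k)$ is a nonzero multiple of the coefficient vector of $\psi$.

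The two means have equal coordinate sums, so $0=I_k(z^*)-I_j(z^*)=z^*\cdot\log(\mu_j/\mu_k)$. This forces $\psi(z^*)=0$, contradicting $\tau>0$.

For the limits, use homogeneity to set $b=1$ and $a=1+h$. All three exponents are $O(h^2)$, so the minimizing profiles lie within $O(h)$ of $\mu=(1/K,(K-1)/K)$. There

$$I_j(z)=\sum_i\frac{(z_i-\mu_{j,i})^2}{2\mu_i}+O(h^3)\quad\text{for every }j .$$

The form $\psi$ has coefficients $(1-1/K,-1/K)$. Their squares, weighted by $\mu$, sum to $v=(K-1)/K^2$. Also $2\tau=\psi(\mu_k)=(K-1)h/K^2$, and $\psi(\mu_j)<0$ for $j\ne k$. Therefore

$$D^{\rm part}\sim\frac{h^2}{4K},\qquad D^{\rm ext}\sim\sum_i\frac{(h/K)^2}{8\mu_i}=\frac{h^2}{8(K-1)},\qquad D^{\rm ME}\sim\frac{\tau^2}{2v}=\frac{(K-1)h^2}{8K^2}.\qquad∎$$

**Proof of Corollary 7.** We use the inequality $z\log(z/\mu)-z+\mu\le(z-\mu)^2/\mu$.

(a) The eigenvalues of $mA_\ell$ are $2M+19$, $2M-1$, $17$ and $1$. Taking $s=1/2$ gives $\mathrm{CH}(\rho_1,\rho_2)>\frac18\cdot2(3-1)^2=1$, and likewise for the pair $\{3,4\}$. The divergences of the other pairs tend to infinity with $M$. So $D^{\rm part}>1$.

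For $k=1$, the means in each layer are $\mu_1=(M+9,M+10)/(4m)$ and $\mu_2=(M,M+19)/(4m)$. By (1), $D_1^{\rm ext}\le I_1(\mu_2)\le41/M$. By symmetry the same holds for every $k$. Apply Theorem 1 with $M>41/\varepsilon$.

(b) By homogeneity, we can choose $a>b$ so that a single layer with parameters $(a,b)$ has $D^{\rm ME}>1$. Use it as layer 2, and give layer 1 the parameters $(M+2(a-b),M)$.

Then $\lambda_1=2\lambda_2$, so every optimal layer set in Corollary 5 contains layer 1. For either such set, $\tau$ does not depend on $M$. Starting from $\mu_k$, raise $y_1=M/2$ by $2\tau$. This reaches the plane $\psi=\tau$ at a cost of at most $8\tau^2/M$. For large $M$, Corollary 5 gives both assertions. ∎

## 5 Discussion

To decide whether a vertex belongs to $C_k$ or to a rival $C_j$, a partitioning method can count its edges to each. An extraction score sees the edges to $C_j$ only as part of the boundary of $C_k$, mixed with those to every other community. With two communities nothing is mixed, which is why the setting of Wilson et al. (2017) shows no inherent loss.

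Our results concern logarithmic degrees and do not contradict their guarantee at fixed edge probabilities. The lower bounds apply to maximizers of a score, so they leave room for procedures that extract several communities and then reassign vertices jointly.

Several questions remain. The scores in Theorem 2 use the model parameters, and we have not constructed a parameter-free version. We have not determined the best exponent for incident scores in general block models. We also leave open exact recovery when the relevant exponent equals one.

## Appendix A. Proofs of Lemmas from Section 4

For Lemmas 8 and 9, condition on labels with $|C_j|=\pi_jn+O(n^{2/3})$ for every $j$, which holds w.h.p.

### A.1 Proof of Lemma 8

Let $\bar a=\sum_\ell\max_{i,j}A_\ell(i,j)$. A sum $X$ of independent indicators satisfies $\mathbb P(X\ge x)\le(\mathrm e\,\mathbb EX/x)^x$.

(a) With $\Lambda=\max(2,\mathrm e^2\bar a)$, a given total degree exceeds $\Lambda\log n$ with probability at most $n^{-2}$. The expected number of pairs joined in several layers is $O(\log^2n)$. Apply the union bound and Markov's inequality.

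(b) Uniformly in $B$, the count $e_\ell(B)$ has mean $(\frac12p^{\mathsf T}A_\ell p+o(1))n\log n$ and variance $O(n\log n)$. By Bernstein's inequality, a deviation of any fixed multiple of $n\log n$ has probability $\exp(-\Omega(n\log n))$. Take a union bound over the $2^n$ sets. The volume estimate follows from $\mathrm{vol}_\ell(B)=e_\ell([n])+e_\ell(B)-e_\ell([n]\setminus B)$.

(c) If $|S|=s\le\eta n$, then $\mathbb Ee(S)\le\bar a\eta s\log n$. The bound fails for $S$ with probability at most $(\mathrm e\bar a\eta/\theta)^{\theta s\log n}$, which is at most $n^{-2s}$ for small $\eta$. Sum over the at most $n^s$ sets of each size $s\ge1$. ∎

### A.2 Proof of Lemma 9

For $u\in C_j$, the counts $e_\ell(u,C_i)$ are independent binomials. Uniformly over values of order at most $\log n$, each has mass $1+o(1)$ times that of a Poisson variable with mean $\pi_iA_\ell(j,i)\log n$. Convolution preserves this estimate. So, uniformly over bounded lattice points $z$,

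$$\mathbb P(z(u)=z)=(1+o(1))\chi_j(z),\qquad\chi_j(z)=n^{-I_j(z)+o(1)}.$$

Here $\chi_j(z)$ is the product Poisson mass at $z\log n$ with means $\mu_j\log n$, and the second estimate is Stirling's formula. The same holds if the edges from $u$ to one specified vertex are ignored.

(a) The expected number of vertices with profile $z_n$ is $n^{1-I_j(z)+o(1)}$. Given the edges between two vertices of $C_j$, their profiles are independent. If there are no such edges, each profile equals $z_n$ with probability $(1+o(1))\chi_j(z_n)$.

The remaining case has probability $o(1)$. In it, each conditional probability is $O(\chi_j(z_n))$, because lowering a count by one multiplies its Poisson mass by a bounded factor. The second moment is therefore asymptotic to the squared mean. Apply Chebyshev's inequality.

(b) On the event of Lemma 8(a), only $O(\log^{2m}n)$ profiles are possible. The expected number of vertices that have one of these profiles and rate above $t$ is at most $n^{1-t+o(1)}$. Apply Markov's inequality. ∎

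### A.3 Proof of Lemma 10

By definition, $0=\sum_{i=1}^\nu s_i(x_i-x_i')$ for positive weights $s_i$ and pairs $z_i=(x_i,y_i)$, $z_i'=(x_i',y_i')$. These pairs satisfy $x_i+y_i=x_i'+y_i'$, $I_k(z_i)<t$ and $I_{j_i}(z_i')<t$.

Add the same small positive number to every coordinate of every point. This preserves the identities and the strict inequalities, and makes all coordinates positive.

Next replace the $s_i$ by nearby positive rationals. Restore the zero sum by a small change in $x_1$, and make the opposite change in $y_1$. Clearing denominators gives positive integers $r_i$ with $\sum_ir_i(x_i-x_i')=0$.

Finally, rounding coordinatewise, put $X_i'=\lfloor x_i'\log n\rfloor$, $Y_i'=\lfloor y_i'\log n\rfloor$, and

$$E_i=r_1\Big\lfloor\frac{(x_i-x_i')\log n}{r_1}\Big\rfloor\quad(i\ge2),\qquad E_1=-\frac1{r_1}\sum_{i\ge2}r_iE_i .$$

These are integer vectors with $\sum_ir_iE_i=0$ and $E_i=(x_i-x_i')\log n+O(1)$. For large $n$, the sequences $(X_i'+E_i,\,Y_i'-E_i)/\log n$ and $(X_i',Y_i')/\log n$ are nonnegative and satisfy (3). They converge to $z_i$ and $z_i'$. ∎
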